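# ON THE EXACT LOCAL ORDER OF HIGHER ORDER METHODS UNDER HÖLDER CONDITIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best order that a $p$-Hölder continuous Fréchet derivative guarantees, at a regular solution in real Banach spaces, for the fifth and sixth order methods of Cordero, Hueso, Martínez and Torregrosa. Order refers to a one-step error estimate valid on a neighbourhood of the solution. If Newton's method has order at least $q\ge 1+p$ on the equation, the two orders are $\min\{q,1+q\beta\}+q\beta$ and $\min\{q^2,q+2\beta\}+q\beta$, where $\beta=pq/(1+p)$. For each $p$ and $q$ we construct an operator on $\ell_2$ on which all three orders are exact from every sufficiently close starting point other than the solution. In every dimension greater than one, the fifth order method can have lower order than Newton's method on the same equation if and only if $p<1/7$. The sixth order method never does. We also treat general quadrature variants and the center-Hölder condition.

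**Key Words and Phrases:** Banach space, local convergence, order of convergence, Hölder continuity condition, lower bound.

**2020 Mathematics Subject Classification:** 47J25, 49M15, 65H10, 65J15.

## 1. Introduction

The aim of this paper is to find how fast two well-known higher order methods must converge to a solution $x^*$ of

$$F(x)=0, \tag{1.1}$$

when $F'$ is only Hölder continuous. Here $F:\Omega\subseteq X\to Y$ is Fréchet differentiable, $X$ and $Y$ are real Banach spaces, $\Omega$ is open and convex, and $F'(x^*)$ is invertible. The standard of comparison is Newton's method

$$x_{n+1}=N(x_n),\qquad N(x)=x-F'(x)^{-1}F(x). \tag{1.2}$$

Write $y_n=N(x_n)$. The trapezoidal rule leads to the method of Weerakoon and Fernando [17],

$$x_{n+1}=x_n-2[F'(x_n)+F'(y_n)]^{-1}F(x_n), \tag{1.3}$$

which has order three for smooth $F$. Cordero et al. [4] proved, for smooth systems, order five for

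$$\begin{aligned} z_n&=x_n-2[F'(x_n)+F'(y_n)]^{-1}F(x_n),\\ x_{n+1}&=z_n-F'(y_n)^{-1}F(z_n),\end{aligned} \tag{1.4}$$

and order six for

$$\begin{aligned} z_n&=y_n-F'(x_n)^{-1}[2I-F'(y_n)F'(x_n)^{-1}]F(y_n),\\ x_{n+1}&=z_n-F'(y_n)^{-1}F(z_n).\end{aligned} \tag{1.5}$$

Other quadrature rules can replace the trapezoidal one [6, 7]. We therefore place (1.3) and (1.4) in the family

$$\begin{aligned} z_{n,0}&=x_n-\Big[\sum_i w_iF'\big((1-\tau_i)x_n+\tau_iy_n\big)\Big]^{-1}F(x_n),\\ z_{n,j+1}&=z_{n,j}-F'(y_n)^{-1}F(z_{n,j}),\quad 0\le j<m,\\ x_{n+1}&=z_{n,m}.\end{aligned} \tag{1.6}$$

The finitely many nodes $\tau_i\in[0,1]$ are distinct, and the weights $w_i$ are nonzero real numbers with sum $1$. We exclude the rule whose only node is $0$. A rule is called *closed* if $1$ is a node, and *open* otherwise. Methods (1.3) and (1.4) use the trapezoidal rule with $m=0$ and $m=1$.

Following Traub [16], we measure order through the iteration function $\Phi$. A method has *order at least* $\sigma$ on $F$ if $\|\Phi(x)-x^*\|\le C\|x-x^*\|^\sigma$ for all $x$ near $x^*$.

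Local convergence of such methods under hypotheses on $F'$ alone has been studied in, for example, [1, 14]. The closest work is that of Sharma and Parhi [15]. They obtained convergence balls and error bounds for (1.4) and (1.5) when $F'$ is $p$-Hölder continuous. Their bounds give order at least $1+p$, which Newton's method already has under the same condition [5]. Higher orders have been proved for related methods without Taylor expansions, but with further derivatives [10]. The recent order barriers [2, 3] limit what a given number of evaluations can achieve on smooth problems. These results do not say how far the exponent in [15] can be raised, or whether (1.4) and (1.5) must keep pace with Newton's method on a given equation.

We answer both questions. Under the hypotheses of [15], the best exponents are $(1+p)^2$ for (1.4) and $(1+p)(1+2p)$ for (1.5). More generally, Theorems 2.1 and 2.2 give the orders guaranteed when Newton's method has order at least $q\ge 1+p$. Our main result, Theorem 2.3, provides an operator on $\ell_2$ for which the reverse estimates hold at *every* point near the solution. No choice of a nearby starting point other than $x^*$ improves the order on this operator.

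The comparison with Newton's method then has sharp thresholds (Corollary 2.1). In each space of dimension at least two, an equation on which the method has lower order than Newton's method exists exactly in the following cases.

| Method | $F'$ is $p$-Hölder | $F'$ is $p$-Hölder at $x^*$ |
|---|---|---|
| (1.3) | $p<1/3$ | $p<1$ |
| (1.4) | $p<1/7$ | $p<1/2$ |
| (1.6), closed rule | $p<1/(4m+3)$ | $p<1/(m+1)$ |
| (1.5), or (1.6) with an open rule | never | never |

On the real line this loss of order never occurs.

Several tools are classical. The residual in Lemma 2.1 is the one used to define semismoothness of a given order [12], and the last step of that lemma is Landau's interpolation argument [9]. The extremal operator uses the Gaussian embedding of Hilbert space [13] and the anticommuting operators of Jordan and Wigner [8]. Producing a large derivative by a small, rapid oscillation is an idea familiar from [11].

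Section 2 contains the upper and lower estimates. Section 3 gives numerical examples, and Section 4 concludes.

## 2. Local convergence analysis

Let $B(c,\rho)$ denote an open ball, and let $BL(Y,X)$ be the space of bounded linear operators from $Y$ to $X$. Fix $p\in(0,1]$ and $q\ge1+p$. The conditions used in [15] are

$$F(x^*)=0,\qquad F'(x^*)^{-1}\in BL(Y,X), \tag{2.1}$$

$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le k_0\|x-x^*\|^p,\quad x\in\Omega, \tag{2.2}$$

$$\|F'(x^*)^{-1}(F'(x)-F'(y))\|\le k\|x-y\|^p,\quad x,y\in\Omega. \tag{2.3}$$

Clearly (2.3) implies (2.2). We record the order of Newton's method by

$$\|N(x)-x^*\|\le K\|x-x^*\|^q\quad\text{for all } x \text{ near } x^*. \tag{2.4}$$

Two cases are treated together.

* **Case (C):** conditions (2.1), (2.2) and (2.4) hold, and $\beta=p$.
* **Case (H):** conditions (2.1), (2.3) and (2.4) hold, and $\beta=pq/(1+p)$.

In both cases $p\le\beta\le q-1$. We put

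$$\alpha=q\beta,\qquad \gamma=q-\beta\ge1 .$$

All the methods commute with translations and are unchanged when $F$ is replaced by $F'(x^*)^{-1}F$. In the proofs we may therefore take

$$x^*=0,\qquad F(x)=x+g(x),\qquad g(0)=0,\qquad g'(0)=0 .$$

We write $r=\|x\|$, $y=N(x)$, $A=F'(x)$ and $B=F'(y)$. The symbols $O$ and $o$ refer to $r\to0$, uniformly in the direction of $x$. The relation $a\asymp b$ means $a=O(b)$ and $b=O(a)$.

By (2.2) and the Banach lemma, $A$ is invertible for small $r$ and $A^{-1}=I+o(1)$. Moreover,

$$Ay=g'(x)x-g(x). \tag{2.5}$$

Thus (2.2) implies (2.4) with $q=1+p$. For this value of $q$, condition (2.4) is no extra assumption.

**Lemma 2.1.** *In either case,*

$$\|g(x)\|+\|g'(x)x\|=O(r^q),\qquad \|g'(x)\|=O(r^\beta). \tag{2.6}$$

*Proof.* By (2.4) and (2.5), $\|g'(x)x-g(x)\|\le2Kr^q$ for small $r$. Hence, for $0<t\le1$,

$$\Big\|\frac{d}{dt}\frac{g(tx)}{t}\Big\|=\frac{\|g'(tx)tx-g(tx)\|}{t^2}\le2Kt^{q-2}r^q .$$

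Since $g(tx)/t\to0$ as $t\to0$, the mean value inequality gives $\|g(x)\|\le2Kr^q/(q-1)$. The first estimate follows.

In case (C) the second estimate is (2.2). In case (H), take a unit vector $h$ and $\ell=r^{q/(1+p)}\le r$. By (2.3),

$$\ell\|g'(x)h\|\le\|g(x+\ell h)\|+\|g(x)\|+k\ell^{1+p}=O(r^q).$$

Division by $\ell$ completes the proof. □

### 2.1. Local convergence analysis of methods (1.3), (1.4) and (1.6)

Define

$$\zeta=\begin{cases}q&\text{for an open rule},\\ \min\{q,1+\alpha\}&\text{for a closed rule},\end{cases}\qquad \sigma_m=\zeta+m\alpha . \tag{2.7}$$

We have

$$(q-1)\zeta\ge\alpha . \tag{2.8}$$

If $\zeta=q$, this follows from $\beta\le q-1$. Otherwise $q-1>\alpha$ and $\zeta>1$.

**Theorem 2.1.** *In case (C) or (H), fix a rule and $m\ge0$. There are $R,C>0$ such that, for every $x_0\in B(x^*,R)$, the iterates of (1.6) are well defined, remain in $B(x^*,R)$, converge to $x^*$ and satisfy*

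$$\|x_{n+1}-x^*\|\le C\|x_n-x^*\|^{\sigma_m},\qquad n\ge0 .$$

*Proof.* Consider one iteration from $x$, with intermediate points $z_0,\dots,z_m$. Put $c_i=1-\tau_i$, $x^{(i)}=c_ix+\tau_iy$ and $Q=\sum_iw_iF'(x^{(i)})$. Both $B$ and $Q$ are $I+o(1)$, so they are invertible for small $r$. We have

$$Qz_0=\sum_iw_ig'(x^{(i)})x-g(x). \tag{2.9}$$

If $c_i>0$, then (2.6) gives

$$c_ig'(x^{(i)})x=g'(x^{(i)})x^{(i)}-\tau_ig'(x^{(i)})y=O(r^q). \tag{2.10}$$

If $c_i=0$, then $g'(x^{(i)})x=g'(y)x=O(r^{1+\alpha})$. Therefore $z_0=O(r^\zeta)$.

A correction $z^+=z-B^{-1}F(z)$ satisfies

$$Bz^+=g'(y)z-g(z). \tag{2.11}$$

If $z=O(r^s)$ with $(q-1)s\ge\alpha$, it follows that

$$z^+=O(r^{s+\alpha}+r^{qs})=O(r^{s+\alpha}). \tag{2.12}$$

By (2.8) and induction, $\|z_m\|\le Cr^{\sigma_m}$ on some ball $B(0,R)\subseteq\Omega$. Decrease $R$ so that $CR^{\sigma_m-1}\le1/2$. The assertions now follow by induction on $n$. □

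### 2.2. Local convergence analysis of method (1.5)

Define

$$\zeta'=\min\{q^2,q+2\beta\},\qquad \sigma'=\zeta'+\alpha . \tag{2.13}$$

**Theorem 2.2.** *In case (C) or (H), the conclusions of Theorem 2.1 hold for method (1.5), with $\sigma'$ in place of $\sigma_m$.*

*Proof.* Let $E=A^{-1}(A-B)=O(r^\beta)$. Then

$$A^{-1}(2I-BA^{-1})=(I+E)(I-E)B^{-1}=(I-E^2)B^{-1}.$$

Since $B^{-1}F(y)=y-N(y)$, the intermediate point of (1.5) is

$$z=N(y)+E^2(y-N(y)). \tag{2.14}$$

Thus $z=O(r^{q^2}+r^{q+2\beta})=O(r^{\zeta'})$. As $\zeta'>q$, estimate (2.12) applies and gives $z^+=O(r^{\sigma'})$. We finish as in Theorem 2.1. □

For $q=1+p$ these theorems give $\sigma_1=(1+p)^2$ and $\sigma'=(1+p)(1+2p)$.

### 2.3. An extremal operator

Lemma 2.1 shows that $g'(y)$ is $O(\|y\|^{q-1})$ in the direction of $y$, while allowing size $\|y\|^\beta$ in other directions. We construct $g$ so that $g'(y)$ has this size on all of $y^\perp$ and maps $y^\perp$ nearly into itself. The next lemma will give the required regularity.

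**Lemma 2.2.** *Let $f$ map the open unit ball of a Hilbert space into a Hilbert space. Suppose that $f(0)=0$, that $f$ is $C^2$ away from $0$, and that*

$$\|f^{(j)}(x)\|\le C\|x\|^{q-j\gamma},\qquad j=0,1,2,\quad x\ne0. \tag{2.15}$$

*Then $f$ is $C^1$, $f'(0)=0$ and $\|f'(x)\|\le C\|x\|^p$. If $\beta=pq/(1+p)$, then $f'$ is $p$-Hölder continuous on the ball.*

*Proof.* The first assertions follow from $q>1$ and $q-\gamma=\beta\ge p$.

For the last one, note that $\beta=p\gamma$ and $q-2\gamma=(p-1)\gamma$. Let $\|x'\|\le\|x\|=r$ and $d=\|x-x'\|$. If $d\ge r^\gamma/2$, then

$$\|f'(x)-f'(x')\|\le2Cr^{p\gamma}\le4Cd^p.$$

If $d<r^\gamma/2$, every point of the segment $[x,x']$ has norm between $r/2$ and $r$. Hence $\|f'(x)-f'(x')\|\le C'r^{(p-1)\gamma}d\le C'd^p$. □

The construction has two ingredients. The first is the map

$$\Gamma:\ell_2\to\mathcal K=\bigoplus_{n\ge0}\ell_2^{\otimes n},\qquad \Gamma(u)=e^{-\|u\|^2/2}\Big(\frac{u^{\otimes n}}{\sqrt{n!}}\Big)_{n\ge0},$$

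where the sum and the tensor products are those of real Hilbert spaces. The power series has infinite radius of convergence. So $\Gamma$ is $C^\infty$, and each derivative is bounded on bounded sets.

We have $\langle\Gamma(u),\Gamma(v)\rangle=e^{-\|u-v\|^2/2}$. Differentiating this identity and setting $v=u$ gives

$$\|\Gamma(u)\|=1,\quad \Gamma'(u)h\perp\Gamma(u),\quad \|\Gamma'(u)h\|=\|h\|,\quad \|\Gamma''(u)\|\le\sqrt3 . \tag{2.16}$$

The last bound comes from $\|\Gamma''(u)(h,h')\|^2=\|h\|^2\|h'\|^2+2\langle h,h'\rangle^2$.

Let $L=L^2((0,\infty),d\lambda/\lambda;\mathcal K)$, a separable Hilbert space. The second ingredient is a bilinear map $L\times\ell_2\to\ell_2$, written $\xi\cdot x$, such that

$$\|\xi\cdot x\|=\|\xi\|\,\|x\|,\qquad \xi\cdot x\perp x . \tag{2.17}$$

To obtain it, index an orthonormal basis $(e_T)$ of $\ell_2$ by the finite sets $T$ of positive integers, and put

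$$J_ne_T=(-1)^{\#\{i\in T:\ i\le n\}}e_{T\triangle\{n\}} .$$

The operators $J_n$ are orthogonal, $J_n^2=-I$, and $J_lJ_n=-J_nJ_l$ for $l\ne n$. Thus $J_n$ and $J_lJ_n$ $(l\neq n)$ are skew-adjoint. For each unit vector $x$, the vectors $x,J_1x,J_2x,\dots$ are therefore orthonormal. If $\xi_n$ are the coordinates of $\xi$ in an orthonormal basis of $L$, then $\xi\cdot x=\sum_n\xi_nJ_nx$ satisfies (2.17).

Now let $\kappa\ge1$ be a parameter. For $x\ne0$, write $\hat x=x/r$, and let $P_x$ be the orthogonal projection onto $x^\perp$. For real $\varphi\in C_c^\infty(0,\infty)$, define $\Psi_\varphi(x)\in L$ and $g_\varphi(x)\in\ell_2$ by

$$\Psi_\varphi(x)(\lambda)=\lambda^q\varphi(r/\lambda)\,\Gamma(\kappa\lambda^{1-\gamma}\hat x),\qquad g_\varphi(x)=\Psi_\varphi(x)\cdot\hat x,\qquad g_\varphi(0)=0 .$$

For such functions we use the inner product and norm

$$(\varphi,\chi)=\int_0^\infty\varphi(t)\chi(t)\,t^{-2q-1}dt,\qquad \|\varphi\|_*=(\varphi,\varphi)^{1/2}.$$

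We write $t\varphi'$ for the function $t\mapsto t\varphi'(t)$. Fix a smooth $\psi$ that is positive on $(1,2)$, vanishes elsewhere and satisfies $\int_0^\infty\psi(t)^2t^{-2\beta-3}dt=1$. The extremal operator is

$$F(x)=x+g(x),\qquad g=g_\psi,\qquad \Omega=B(0,1)\subset\ell_2 . \tag{2.18}$$

Put $M=\|\psi\|_*+\|t\psi'\|_*$. This number does not depend on $\kappa$.

**Lemma 2.3.** *Let $\varphi,\chi\in C_c^\infty(0,\infty)$ and $0<r<1$.*

*(a) The map $g_\varphi$ is $C^\infty$ away from $0$ and satisfies (2.15), with a constant that may depend on $\varphi$ and $\kappa$.*

*(b) For every $c>0$,*

$$g_\varphi(x)\perp x,\quad \langle g_\varphi(x),g_\chi(x)\rangle=r^{2q}(\varphi,\chi),\quad g_\varphi'(x)x=g_{t\varphi'}(x),\quad g_\varphi(cx)=g_{\varphi(c\,\cdot)}(x).$$

*(c) There are linear operators $S_x$ and $R_x$ with*

$$g'(x)=\kappa r^\beta S_x+R_x,\qquad \|S_xh\|=\|P_xh\|,\qquad \|R_x\|\le Mr^{q-1}\le Mr^\beta .$$

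*The range of $S_x$ is orthogonal to $x$ and to every $g_\varphi(x)$.*

*Proof.* (a) For $x$ near a fixed nonzero point, only a compact interval of values of $\lambda$ contributes. Each $x$-derivative of $\Psi_\varphi(x)(\lambda)$ is uniformly bounded there. So $\Psi_\varphi$ is smooth and may be differentiated pointwise in $\lambda$.

The set $\{\lambda:r/\lambda\in\operatorname{supp}\varphi\}$ has finite measure for $d\lambda/\lambda$, independent of $r$, and $\lambda\asymp r$ on it. On this set, for $j\le2$, the $j$th derivatives of $\hat x$ and $\varphi(r/\lambda)$ are bounded by $Cr^{-j}\le Cr^{-j\gamma}$. By (2.16) and the chain rule, the $j$th derivative of $\Gamma(\kappa\lambda^{1-\gamma}\hat x)$ is also bounded by $Cr^{-j\gamma}$. The product rule and (2.17) give (2.15).

(b) The first relation is (2.17). The second follows from the fact that $\xi\mapsto\xi\cdot\hat x$ is a linear isometry, together with $\|\Gamma\|=1$ and the substitution $t=r/\lambda$. The last two hold because $\hat x$ is constant along rays.

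(c) Split $h=\langle h,\hat x\rangle\hat x+P_xh$. Then

$$g'(x)h=\big(\Psi_\psi'(x)P_xh\big)\cdot\hat x+\frac1r\Big(\langle h,\hat x\rangle g_{t\psi'}(x)+\Psi_\psi(x)\cdot P_xh\Big).$$

Call the first term $\kappa r^\beta S_xh$ and the second $R_xh$. The bound on $R_x$ follows from (b) and (2.17). Further,

$$\big(\Psi_\psi'(x)P_xh\big)(\lambda)=\kappa r^{-1}\lambda^{1+\beta}\psi(r/\lambda)\,\Gamma'(\kappa\lambda^{1-\gamma}\hat x)P_xh .$$

By (2.16) and the normalization of $\psi$, this element of $L$ has norm $\kappa r^\beta\|P_xh\|$. By (2.16) again, it is orthogonal to $\Psi_\varphi(x)$ at each $\lambda$. The remaining assertions follow from (2.17). □

### 2.4. Lower bounds at every starting point

Let $\Phi_m$ and $\Theta$ be the iteration functions of (1.6) and (1.5), respectively.

**Theorem 2.3.** *Fix $p\in(0,1]$, $q\ge1+p$, one of the cases (C) and (H), and a rule. If $\kappa$ is large enough, the operator (2.18) satisfies the conditions of that case with $x^*=0$. Moreover, for each $m\ge0$,*

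$$\|N(x)\|\asymp\|x\|^q,\qquad \|\Phi_m(x)\|\asymp\|x\|^{\sigma_m},\qquad \|\Theta(x)\|\asymp\|x\|^{\sigma'}\qquad(x\to0). \tag{2.19}$$

*Thus the exponents in Theorems 2.1 and 2.2 cannot be increased. They are the exact orders from every sufficiently small $x_0\ne0$.*

*Proof.* Lemmas 2.2 and 2.3(a) give (2.1) and (2.2), and also (2.3) in case (H). Condition (2.4) is proved in Step 1.

Let $\omega$ be the weight of the node $1$, with $\omega=0$ for an open rule. Put

$$\varphi_0(t)=t\psi'(t)-\psi(t),\qquad \varphi_1(t)=\sum_{c_i>0}w_i\,t\psi'(c_it)-\psi(t).$$

We first check that these functions are linearly independent. The functions $t\psi'$ and $\psi$ are independent, because $\psi$ is nonzero and has compact support. In particular $\varphi_0\ne0$.

Suppose that some $c_i$ lies in $(0,1)$, and let $c$ be the smallest such number. On a short interval $(2/c-\varepsilon,2/c)$, the function $t\psi'(ct)$ is not identically zero, while all other terms of $\varphi_0$ and $\varphi_1$ vanish. This gives independence. If no $c_i$ lies in $(0,1)$, then $\omega\ne0$ and $\varphi_1=\varphi_0-\omega t\psi'$, which again gives independence.

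Let $\theta\in(0,\pi)$ be the angle between $\varphi_0$ and $\varphi_1$, and set

$$d_0=\|\varphi_0\|_*,\qquad d_1=\|\varphi_1\|_*,\qquad \delta=\tfrac13\sin\theta,\qquad M_1=(2d_1/d_0)^{q-1}.$$

None of these numbers depends on $\kappa$. Fix $\kappa$ so large that

$$\kappa\delta\ge4M(1+M_1),\qquad \kappa^2\ge4(2\kappa M+M^2+d_0^q),\qquad |\omega|\kappa d_0^\beta\ge4d_1\ \text{ if }\omega\ne0 . \tag{2.20}$$

From now on $r$ is sufficiently small.

*Step 1. The Newton point.* Let $v=g_{\varphi_0}(x)$. By (2.5) and Lemma 2.3(b), we have $Ay=v$, $v\perp x$ and $\|v\|=d_0r^q$. Hence

$$y=v+o(r^q),\qquad \|P_y-P_v\|=o(1),\qquad \|P_yx\|=(1+o(1))r. \tag{2.21}$$

This proves (2.4) and the first part of (2.19).

Call a nonzero vector $z$ *transversal* if $\|P_yz\|\ge\delta\|z\|$. We shall repeatedly use the following observation:

$$0\ne a\perp y,\quad \|z-a\|\le\tfrac12\|a\|\quad\Longrightarrow\quad \tfrac12\|a\|\le\|P_yz\|\le\|z\|\le\tfrac32\|a\|. \tag{2.22}$$

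Such a vector $z$ is transversal, since $\delta\le1/3$.

*Step 2. A correction preserves transversality.* Suppose that

$$z\text{ is transversal}\quad\text{and}\quad\|z\|^{q-1}\le M_1\|y\|^\beta . \tag{2.23}$$

Put $a=\kappa\|y\|^\beta S_yz$. By Lemma 2.3(c), $a\perp y$ and

$$\kappa\delta\|y\|^\beta\|z\|\le\|a\|\le\kappa\|y\|^\beta\|z\| .$$

Using (2.11), the bound $\|g(z)\|\le M\|z\|^q$ and (2.20), we obtain

$$\|Bz^+-a\|\le\|R_yz\|+\|g(z)\|\le M(1+M_1)\|y\|^\beta\|z\|\le\tfrac14\|a\| .$$

Since $B^{-1}=I+o(1)$, observation (2.22) applies to $z^+$. So $z^+$ is transversal and

$$\|z^+\|\asymp r^\alpha\|z\| . \tag{2.24}$$

In particular $\|z^+\|\le\|z\|$, and $z^+$ again satisfies (2.23).

*Step 3. Method (1.6).* Let $u=g_{\varphi_1}(x)$. By Lemma 2.3(b),

$$\|u\|=d_1r^q,\qquad \|P_vu\|=3\delta\|u\| .$$

For $c_i>0$, the identity in (2.10) and Lemma 2.3(a), (b) give

$$c_ig'(x^{(i)})x=g_{t\psi'}(c_ix+\tau_iy)+O(r^{q+\beta})=g_{t\psi'}(c_ix)+O(r^{q+\beta}).$$

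The vector $c_i^{-1}g_{t\psi'}(c_ix)$ equals $g_\chi(x)$ with $\chi(t)=t\psi'(c_it)$. Therefore (2.9) becomes

$$Qz_0=u+\omega g'(y)x+o(r^q). \tag{2.25}$$

Suppose first that $\omega=0$ or $q<1+\alpha$. Then $\zeta=q$ and $z_0=u+o(r^q)$. By (2.21), $z_0$ is transversal. Also $\|z_0\|\le2(d_1/d_0)\|y\|$. Since $\beta\le q-1$, condition (2.23) holds for $z_0$.

Suppose next that $\omega\ne0$ and $q\ge1+\alpha$. Then $\zeta=1+\alpha$ and $\beta<\alpha\le q-1$, so $R_yx=o(r^{1+\alpha})$. Put $a=\omega\kappa\|y\|^\beta S_yx$, which is orthogonal to $y$. By (2.21) and (2.25),

$$\|a\|=(|\omega|\kappa d_0^\beta+o(1))r^{1+\alpha},\qquad \|z_0-a\|\le(d_1+o(1))r^{1+\alpha}.$$

By (2.20), observation (2.22) applies to $z_0$. Furthermore, $\|z_0\|^{q-1}=O(r^{(1+\alpha)\alpha})=o(\|y\|^\beta)$. So (2.23) holds here too.

In both situations $\|z_0\|\asymp r^\zeta$. Applying Step 2 $m$ times gives $\|\Phi_m(x)\|\asymp r^{\zeta+m\alpha}$.

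*Step 4. Method (1.5).* Step 1, applied at $y$, gives

$$N(y)=g_{\varphi_0}(y)+o(r^{q^2}),\qquad \|N(y)\|=(d_0^{q+1}+o(1))r^{q^2}.$$

Also $E=g'(x)+o(r^\beta)$. Hence (2.14) yields

$$z=N(y)+g'(x)^2v+o(r^{q+2\beta}).$$

If $q^2<q+2\beta$, then (2.22) applies to $z$ with $a=g_{\varphi_0}(y)$.

If $q^2\ge q+2\beta$, take $a=\kappa^2r^{2\beta}P_yS_x^2v$. The operator $S_x$ maps $x^\perp$ isometrically into itself, so $\|S_x^2v\|=d_0r^q$. Its range is orthogonal to $v$, so (2.21) gives $P_yS_x^2v=S_x^2v+o(r^q)$. Expanding $g'(x)^2$ by Lemma 2.3(c), we find

$$\|a\|=(\kappa^2d_0+o(1))r^{q+2\beta},\qquad \|z-a\|\le\big(d_0(2\kappa M+M^2+d_0^q)+o(1)\big)r^{q+2\beta}.$$

By (2.20), observation (2.22) applies again.

Thus $z$ is transversal and $\|z\|\asymp r^{\zeta'}$. Since $\|z\|=o(\|y\|)$, condition (2.23) holds. Now (2.24) gives $\|\Theta(x)\|\asymp r^{\zeta'+\alpha}$, which proves (2.19).

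Finally, by (2.19) each iteration function maps a small punctured ball about $0$ into itself. The two-sided estimates therefore hold at every iteration. □

### 2.5. Comparison with Newton's method

We say that a method *loses order* on $F$ if, for some $q$, Newton's method has order at least $q$ on $F$ and the given method does not. In the range of parameters where this can occur, there is also an example in the plane.

Let $\eta$ be a smooth function supported in $[-1,1]$, with $\eta(0)=0$ and $\eta'(0)=1$. On the open unit disc define

$$F(s,t)=\Big(s+f(s,t),\ t+\frac{|s|^q}{q-1}\Big),\qquad f(s,t)=|t|^q\,\eta\Big(\frac{s}{|t|^\gamma}\Big),\qquad f(s,0)=0. \tag{2.26}$$

Let $U_\varepsilon=\{(s,t):2|t|^\gamma<|s|<\varepsilon\}$. When $\gamma>1$, this open set has density one at the origin.

**Theorem 2.4.** *Fix case (C) or (H), a closed rule with weight $\omega$ at the node $1$, and $m\ge0$. Suppose that $1+\alpha\le q$. Then $\gamma>1$, and (2.26) satisfies the conditions of the chosen case with $x^*=0$. For small $\varepsilon$ and every $x_0\in U_\varepsilon$, Newton's method reaches $0$ in two steps, whereas the iterates $x_n=(s_n,t_n)$ of (1.6) remain in $U_\varepsilon$ and satisfy*

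$$s_{n+1}=\frac{\omega b_n^{m+1}}{(1+\omega b_n)(1+b_n)^m}\,s_n,\qquad b_n=|s_n|^\alpha,\qquad |t_{n+1}|\le C|s_{n+1}|. \tag{2.27}$$

*In particular, they converge with exact order $\sigma_m=1+(m+1)\alpha$.*

*Proof.* We have $\beta<\alpha\le q-1$, so $\gamma>1$. The function $f$ is smooth away from $0$. It is supported in $|s|\le|t|^\gamma$, where $|t|\asymp r$. Each derivative in $s$ costs a factor $O(|t|^{-\gamma})$, and each derivative in $t$ costs a factor $O(|t|^{-1})$. So $f$ satisfies (2.15).

The derivative of $|s|^q$ is $p$-Hölder on $[-1,1]$, because $q\ge1+p$. Lemma 2.2 now gives (2.1), (2.2) and, in case (H), (2.3). With $\xi=s/|t|^\gamma$,

$$s\,\partial_sf+t\,\partial_tf=|t|^q\big(q\eta(\xi)+(1-\gamma)\xi\eta'(\xi)\big)=O(r^q).$$

Hence (2.4) follows from (2.5).

Let $x=(s,t)\in U_\varepsilon$ and $b=|s|^\alpha$. Since $f$ vanishes near $x$, direct calculation gives

$$y=(0,|s|^q),\qquad F(y)=y,\qquad B=\operatorname{diag}(1+b,1).$$

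Thus $N(y)=0$. For $c_i>0$ and small $\varepsilon$, convexity gives

$$\big|c_it+\tau_i|s|^q\big|^\gamma\le c_i|t|^\gamma+|s|^{q\gamma}<c_i|s| .$$

So $f$ also vanishes near $x^{(i)}$. It follows that

$$Q=\begin{pmatrix}1+\omega b&0\\O(|s|^{q-1})&1\end{pmatrix},\qquad z_0=\Big(\frac{\omega b}{1+\omega b}\,s,\ O(|s|^q)\Big).$$

Because $q\gamma>q\ge1+\alpha$, the point $z_0$ lies in $U_\varepsilon$. Its second coordinate is bounded by a constant times the modulus of its first.

A correction sends $(s',t')\in U_\varepsilon$, where $|s'|\le|s|$, to

$$\Big(\frac{b}{1+b}\,s',\ -\frac{|s'|^q}{q-1}\Big).$$

Here $|s'|^q\le b|s'|$ and $\gamma>1$. For small $\varepsilon$, the new point therefore has the same two properties as $z_0$. Induction gives (2.27). □

**Corollary 2.1.** *Let $p\in(0,1]$, let $X$ be a real Banach space of dimension at least two, and fix a method (1.6).*

*(a) The method loses order on some $F$ with domain in $X$ satisfying (2.1) and (2.3) if and only if the rule is closed and $p<1/(4m+3)$.*

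*(b) The same statement holds with (2.2) in place of (2.3) and $1/(m+1)$ in place of $1/(4m+3)$.*

*Under (2.1) and (2.2), method (1.5) never loses order, and no method (1.6) loses order on the real line.*

*Proof.* All the methods have order at least $1+p$, so only values $q\ge1+p$ matter. We always have $\sigma'>q$. By (2.7), $\sigma_m<q$ holds exactly when the rule is closed and

$$1+(m+1)\alpha<q. \tag{2.28}$$

If no $q\ge1+p$ gives $\sigma_m<q$, Theorem 2.1 excludes a loss of order. If some $q$ does, Theorem 2.4 gives a loss of order in the plane. To transfer it to $X$, write $X$ as the direct sum of a plane and a closed complement, and let $F$ act as the identity on the complement.

In case (H), inequality (2.28) reads

$$\frac{(m+1)p}{1+p}<\frac{q-1}{q^2}.$$

The right side has maximum $1/4$, attained at $q=2\ge1+p$. A solution $q$ therefore exists exactly when $(4m+3)p<1$.

In case (C), inequality (2.28) reads $q(1-(m+1)p)>1$. It has a solution $q\geq 1+p$ exactly when $(m+1)p<1$.

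On the real line, the first estimate in (2.6) gives $|g'(x)|=O(|x|^{q-1})$. The proof of Theorem 2.1 then applies with $\beta=q-1$. It gives $\zeta=q$, since $1+q(q-1)\ge q$. □

**Remark 2.1.** When $\sigma_m<q$, the estimates (2.19) cannot hold at every point in $\mathbb R^d$ with $d$ odd and $F'$ continuous. By the hairy ball theorem, each small sphere about $0$ contains a point $x$ with $y\in\mathbb Rx$. At such a point $g'(y)x=O(\|y\|^{q-1}r)=O(r^q)$, and so $\Phi_m(x)=O(r^q)$. In $\ell_2$, the operators $J_n$ supply the tangent vector fields that avoid this obstruction.

## 3. Numerical examples

**Example 3.1.** Take case (H) with $p=1/15$ and $q=2$. Then $\beta=1/8$ and $\alpha=1/4$, and (2.26) becomes

$$F(s,t)=\big(s+t^2\eta(s/|t|^{15/8}),\ t+s^2\big).$$

Newton's method has order at least two on this system. By (2.27), with $b_n=|s_n|^{1/4}$, methods (1.3) and (1.4) give, respectively,

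$$s_{n+1}=\frac{b_n}{2+b_n}s_n,\qquad s_{n+1}=\frac{b_n^2}{(2+b_n)(1+b_n)}s_n .$$

Their orders are $5/4$ and $3/2$. Table 1 starts from $x_0=(10^{-4},0)$. Its last column is $\ln(s_n/s_{n-1})/\ln(s_{n-1}/s_{n-2})$ for (1.4).

Table 1. Iterates for Example 3.1

| $n$ | Newton, $\Vert x_n\Vert$ | (1.3), $s_n$ | (1.4), $s_n$ | Observed order of (1.4) |
|---|---|---|---|---|
| 1 | $10^{-8}$ | $4.76\cdot10^{-6}$ | $4.33\cdot10^{-7}$ | |
| 2 | $0$ | $1.09\cdot10^{-7}$ | $1.37\cdot10^{-10}$ | 1.481 |
| 3 | $0$ | $9.78\cdot10^{-10}$ | $7.98\cdot10^{-16}$ | 1.496 |
| 4 | $0$ | $2.73\cdot10^{-12}$ | $1.13\cdot10^{-23}$ | 1.500 |
| 5 | $0$ | $1.75\cdot10^{-15}$ | $1.89\cdot10^{-35}$ | 1.500 |

**Example 3.2.** Take the operator (2.18) in case (H), with $q=2$ and $\kappa$ large. Newton's method is exactly quadratic from every small nonzero starting point. Table 2 lists the exact orders of the other methods from such points.

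Table 2. Exact orders for Example 3.2

| $p$ | (1.3) | (1.4) | Midpoint rule, $m=1$ | (1.5) |
|---|---|---|---|---|
| $1/15$ | $5/4$ | $3/2$ | $9/4$ | $5/2$ |
| $1/7$ | $3/2$ | $2$ | $5/2$ | $3$ |
| $1/4$ | $9/5$ | $13/5$ | $14/5$ | $18/5$ |
| $1/3$ | $2$ | $3$ | $3$ | $4$ |
| $1$ | $2$ | $4$ | $4$ | $6$ |

By Theorem 2.2, a Lipschitz derivative is enough for (1.5) to keep its full order six. The last row shows that it guarantees only order four for (1.4).

**Example 3.3.** On $C[0,1]$ consider the integral operator from [15],

$$F(x)(s)=x(s)-3\int_0^1G(s,t)|x(t)|^{5/4}dt,\qquad G(s,t)=\min\{s,t\}-st.$$

We use the absolute value so that $F$ is defined on a ball about $x^*=0$. Condition (2.2) holds with $p=1/4$ and $k_0=15/32$. With $q=5/4$, Theorems 2.1 and 2.2 give orders at least $25/16$ for (1.4) and $15/8$ for (1.5). The error bounds of [15] have exponent $5/4$ for both methods.

## 4. Conclusions

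We have found the best exponents in the local error bounds for methods (1.3)–(1.6) over real Banach spaces, under Hölder and center-Hölder conditions, in terms of the order of Newton's method. On $\ell_2$ these exponents are attained from every sufficiently close starting point other than the solution.

With a $p$-Hölder derivative, the fifth order method can fall below Newton's order in dimension at least two exactly when $p<1/7$. The cause is the quadrature node at the Newton point. Open rules and the sixth order method do not have this defect.

The results concern exponents only. The largest convergence radii and the best error constants are not determined here.
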